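# An inverse of Sanov's theorem for quantum states and channels

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown finite-dimensional quantum channel, of which a quantum state is a special case, is used $n$ times in an arbitrary, possibly adaptive, experiment. For priors of full support, we determine all the functions that can be the almost sure large deviation rate function of the Bayes posterior. They are the non-negative functions that vanish at the true channel and satisfy a plurisubharmonicity condition involving only one use of the channel. Each is attained without adaptivity. A family of such functions depending continuously on the true channel is attained by a single sequence of experiments with one round of feedback. This last result holds for every prior whose support contains the true channel, provided that the rate function is continuous on that support. We deduce the best possible exponent of the predictive probability of ruin under a prior of full support.

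## 1. Introduction and preliminaries

Let $\mathcal X$ be a compact metric space. Probability measures $\lambda_n$ on $\mathcal X$ satisfy the *large deviation principle* (LDP) with the lower semicontinuous *rate function* $I:\mathcal X\to[0,\infty]$ if
$$\limsup_{n\to\infty}\frac1n\log\lambda_n(F)\le-\inf_F I,\qquad \liminf_{n\to\infty}\frac1n\log\lambda_n(G)\ge-\inf_G I$$
for all closed $F$ and open $G$. The rate function is unique.

Write $H(\mu|\nu)=\sum_z\mu(z)\log(\mu(z)/\nu(z))$ for the relative entropy of two laws on a finite set. In Sanov's theorem, the empirical measure of a sample from $\mu$ has rate function $H(\cdot|\mu)$. Ganesh and O'Connell (1999) proved an inverse: for any prior with $\mu$ in its support, the posteriors almost surely satisfy the LDP with rate function $H(\mu|\cdot)$ on that support.

This paper solves the corresponding problem for finite quantum systems. The unknown is now a density matrix, or more generally a channel. Data exist only once an experiment has been chosen, and the experiment may use entangled inputs, quantum memory, feedback and joint measurements. Different experiments give different rates, so the problem is to find every rate function that can occur.

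We represent a channel by its Choi matrix $X$. Theorem 1 states that, for a prior of full support, $I\ge0$ is a posterior rate function if and only if it vanishes at the true channel and $-I$ has a logarithmically homogeneous extension $f$ for which
$$A\mapsto f(AA^*)\quad\text{is plurisubharmonic.}$$
Theorem 2 states that the rate functions at different true channels can be prescribed simultaneously, subject to continuity in the true channel. The experiment that attains them depends neither on the true channel nor on the prior.

The condition has a simple origin. A classical likelihood is a polynomial in $\nu$ with non-negative coefficients, so its logarithm is convex in $\log\nu$. A quantum likelihood is a sum of squared moduli of polynomials in the amplitudes, so its logarithm is plurisubharmonic. The main work is to show that nothing else is required: every such function is the limiting log-likelihood of an outcome that occurs with probability tending to one.

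One consequence is that the literal analogue of the classical theorem is false. Under a prior of full support on states, the Umegaki relative entropy $D(\rho\|\cdot)$ is a posterior rate function only when $\rho$ is maximally mixed. We also obtain the adaptive Stein exponent for two compact sets of channels, when the alternatives have positive definite Choi matrices. Section 3 applies the results to the gambler's ruin problem.

Dimensions are finite throughout, and the necessity of the condition is asserted only for priors of full support. We do not classify the rate functions for the sampling distributions of estimators.

The closest earlier work concerns estimation and testing. Keyl (2006) proved an LDP for a covariant state estimator and showed that the Umegaki entropy is not the rate function of any estimation scheme. Grootveld et al. (2026) proved Keyl's rate optimal among covariant schemes. Berta et al. (2021) and Lami (2025) extended the quantum Stein lemma of Hiai and Petz (1991) to composite alternatives, with formulas involving a limit over the number of copies; see Fang et al. (2026) for strong converses. Mosonyi et al. (2022), Frenkel et al. (2025) and Hayashi and Fang (2026) give single-copy bounds and special cases. For channels, adaptivity does not improve the Stein exponent of two simple hypotheses (Fang et al., 2020). It can do so for composite hypotheses, where Bergh et al. (2023) give an upper bound. We know of no earlier description of the set of posterior rate functions, even for states.

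## 2. The LDP

Fix an input dimension $a\ge1$ and an output dimension $b\ge2$, and put $d=ab$. A channel $\Lambda$ is identified with its Choi matrix $X=\sum_{i,j}e_ie_j^*\otimes\Lambda(e_ie_j^*)$. The set of channels is then the compact set
$$\mathcal C=\{X\ge0\text{ on }\mathbb C^a\otimes\mathbb C^b:\ \operatorname{Tr}_bX=\mathbb 1\}.$$
When $a=1$ this is the set of states on $\mathbb C^b$. Let $\mathcal C^\circ$ denote its positive definite elements. We write $X+\varepsilon$ for $X+\varepsilon\mathbb 1$, and note that $(X+\varepsilon)/(1+b\varepsilon)\in\mathcal C^\circ$ for $X\in\mathcal C$ and $\varepsilon>0$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

An *experiment with $n$ uses* is a finite family of operators $T_x\ge0$ on $(\mathbb C^d)^{\otimes n}$ such that the numbers
$$p(x|X)=\operatorname{Tr}(T_xX^{\otimes n})$$
sum to one for every $X\in\mathcal C$. Every adaptive protocol with finitely many outcomes has this form (Chiribella et al., 2009).

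The experiment is *parallel* if $\sum_xT_x=S$, where $S=\omega\otimes\mathbb 1$ and $\omega$ is a state on the $n$ inputs. It is then carried out by sending part of one entangled state through all $n$ uses at once, which produces $S^{1/2}X^{\otimes n}S^{1/2}$, and measuring. A *two-round* experiment is a parallel experiment followed by a second one chosen according to its outcome. For $a=1$, both kinds are simply measurements on $n$ copies of the state.

A *test* is an experiment with two outcomes, and we specify it by its acceptance probability. Parallel tests remain parallel if we mix them, add idle uses, or apply noise to the outputs.

Given a prior $\pi$ on $\mathcal C$ and the outcome $x_n$ of an experiment with $n$ uses, the posterior is
$$\pi^n(dX)=\frac{p(x_n|X)\,\pi(dX)}{\int p(x_n|Z)\,\pi(dZ)}.\tag{1}$$
"Almost surely under $Y$" means that $x_n$ has law $p(\cdot|Y)$ for each $n$, with any joint law for different $n$.

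**Definition.** A *potential* is a function $f\not\equiv-\infty$ from the positive semidefinite $d\times d$ matrices to $[-\infty,\infty)$ such that

- $f(tX)=f(X)+\log t$ for $t>0$;
- $A\mapsto f(AA^*)$ is plurisubharmonic (psh) on the complex $d\times d$ matrices, that is, upper semicontinuous and subharmonic or identically $-\infty$ on each complex line;
- $f\le0$ on $\mathcal C$.

For $Y\in\mathcal C$, let $\mathcal I(Y)$ be the set of functions $I=-f|_{\mathcal C}$, where $f$ is a potential with $f(Y)=0$.

**Theorem 1.** *Let $Y\in\mathcal C$ and suppose $\operatorname{supp}\pi=\mathcal C$. For $I:\mathcal C\to[0,\infty]$, the following are equivalent.*

(a) *$I\in\mathcal I(Y)$.*

(b) *For some sequence of experiments, $\pi^n$ satisfies the LDP with rate function $I$ almost surely under $Y$.*

(c) *The same holds for some sequence of parallel experiments.*

*Moreover, for any sequence of experiments, almost surely under $Y$, every subsequence of $\pi^n$ has a further subsequence satisfying the LDP with a rate function in $\mathcal I(Y)$.*

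**Theorem 2.** *Let $K\subset\mathcal C$ be compact. Let $I_Y\in\mathcal I(Y)$, $Y\in K$, be such that $Y\mapsto I_Y(X)$ is continuous for each $X\in\mathcal C^\circ$. There is a sequence of two-round experiments, parallel if $K$ is a single point, for which the following holds almost surely under each $Y\in K$.*

*Let $\pi$ be any prior with $Y\in\operatorname{supp}\pi$ such that either $\operatorname{supp}\pi=\mathcal C$, or the restriction of $I_Y$ to $\operatorname{supp}\pi$ is continuous into $[0,\infty]$. Then $\pi^n$ satisfies the LDP with rate function*
$$X\mapsto\begin{cases}I_Y(X)&\text{if }X\in\operatorname{supp}\pi,\\ \infty&\text{otherwise.}\end{cases}$$

The proofs rest on six lemmas. After recording the basic properties of potentials, we approximate a potential by polynomials and turn polynomials into tests. The main step, Lemma 5, raises the acceptance probability at the true channel to nearly one without spoiling the exponent elsewhere.

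**Lemma 1.** (i) *A potential $f$ is increasing for the matrix order and finite on positive definite matrices. If $c^{-1}X\le X'\le cX$ with $X$ positive definite, then $|f(X)-f(X')|\le\log c$. For every $X\ge0$, $f(X+\varepsilon)\downarrow f(X)$ as $\varepsilon\downarrow0$.*

(ii) *Let $f_n$ be potentials with $\max_{\mathcal C}f_n\to0$. A subsequence converges, locally uniformly on positive definite matrices, to a potential $f$ with $\max_{\mathcal C}f=0$. Along it, $\limsup f_n(X_n)\le f(X)$ whenever $X_n\to X$.*

In particular, each $I\in\mathcal I(Y)$ is continuous on $\mathcal C^\circ$.

**Proof.** (i) If $X\le X'$, then $X^{1/2}=X'^{1/2}C$ for a contraction $C$. In a singular value decomposition of $C$, replace each singular value $s<1$ by $(z+s)/(1+sz)$. This gives a matrix $C(z)$, holomorphic near the closed unit disc and unitary on the circle, with $C(0)=C$. The sub-mean inequality along $z\mapsto X'^{1/2}C(z)$ gives $f(X)\le f(X')$. The other claims follow from this, homogeneity and upper semicontinuity.

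(ii) Since $\mathbb 1/b\in\mathcal C$ and $X\le a\mathbb 1$ on $\mathcal C$, the sequence $f_n(\mathbb 1)$ is bounded. By (i) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on positive definite matrices to an increasing function $f$. Extend it by $f(X)=\inf_{\varepsilon>0}f(X+\varepsilon)$.

The function $f(AA^*)$ is psh where $\det A\ne0$, and is locally bounded above everywhere. By monotonicity and polar decomposition, its value at a singular $A$ is its upper limit along invertible matrices. It is therefore psh, by the removable singularity theorem for psh functions. Homogeneity and the bound $f\le0$ on $\mathcal C$ pass to the limit.

If $X_n\to X$, then eventually $f_n(X_n)\le f_n(X+\varepsilon)$, which gives the last claim. Applying it to maximizers of $f_n$ shows that $\max_{\mathcal C}f=0$. □

Put $m=bd$. We identify a $d\times d$ matrix $A$ with the $m\times a$ matrix $V$ given by $V_{(j,e),i}=A_{(i,j),e}$, and write $X_V=AA^*$. Since $\operatorname{Tr}_bX_V=(V^*V)^T$, the matrix $X_V$ is a channel exactly when $V$ lies in the compact set
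$$\mathcal V=\{V:V^*V=\mathbb 1\}.$$
All polynomials below are holomorphic and homogeneous, and we regard them as functions of either $A$ or $V$.

**Lemma 2.** *For every potential $f$ and $\eta>0$, there are polynomials $Q_1,\dots,Q_r$ of a common degree $k\ge1$ such that*
$$f(X_V)-\eta\le\frac1k\log\max_j|Q_j(V)|^2\le\min\{0,f(X_V+\eta)\},\qquad V\in\mathcal V.\tag{2}$$

**Proof.** We use a theorem of Siciak (see Klimek, 1991, Theorem 5.1.6). Let $h$ be continuous and psh on $\mathbb C^N$, positive away from $0$, with $h(tz)=|t|h(z)$ for $t\in\mathbb C$. Then $h$ is the pointwise supremum of those functions $|Q|^{1/\deg Q}$, with $Q$ a homogeneous polynomial, that lie below $h$.

Let $U(V)=f(X_V)$. Let $\Xi$ be uniformly distributed on the Hilbert–Schmidt unit ball of linear maps of $\mathbb C^{d^2}$, and put $U_s(V)=\mathbb E\,U(V+s\Xi V)$ for $s>0$. Then $U_s$ is psh and $U_s(tV)=U_s(V)+\log|t|^2$. The sub-mean inequality gives $U_s\ge U$, because $e^{i\theta}\Xi$ has the law of $\Xi$.

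For $V\ne0$, the vector $\Xi V/\|V\|_2$ has a fixed bounded density with compact support. Since $U$ is locally integrable, $U_s$ is finite and continuous away from $0$. For small $s$, monotonicity gives
$$U_s(V)\le f(X_V+\eta/2b)\le\log(1+\eta/2)\le\eta/2,\qquad V\in\mathcal V.$$

Apply Siciak's theorem with $\log h^2=U_s-\eta/2$. By compactness, finitely many polynomials approximate $\log h^2$ from below to within $\eta/2$ on $\mathcal V$. Taking powers gives a common degree. □

A polynomial of degree $n$ on a space of matrices can be written as $Q(V)=\operatorname{Tr}(CV^{\otimes n})$. Let $\|Q\|_*$ be the least possible value of $\|C\|_1$. This is a norm, and it does not increase if the argument of $Q$ is multiplied on either side by a fixed contraction. For polynomials on $m\times a$ matrices, put $\|Q\|_\infty=\max_{\mathcal V}|Q|$. For polynomials on $s\times s$ matrices, $\|q\|_2$ denotes the $L^2$ norm for Haar probability measure on $U(s)$. Recall that such a polynomial is determined by its values on $U(s)$.

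**Lemma 3.** *Let $q,q_1,q_2$ have degree $n$ on $s\times s$ matrices, and let $Q$ have degree $n$ on $m\times a$ matrices. Then*
$$\Big\|\,G\mapsto\int_{U(s)}\overline{q_1(g)}\,q_2(gG)\,dg\,\Big\|_*\le\|q_1\|_2\|q_2\|_2,\tag{3}$$
$$|q(\mathbb 1)|^2\le(n+1)^{s^2}\|q\|_2^2,\qquad\|Q\|_*\le(n+1)^{m^2}\|Q\|_\infty.\tag{4}$$

**Proof.** The formula $(R_Gq)(g)=q(gG)$ defines a unitary representation of $U(s)$ on the space $\mathcal P$ of polynomials of degree $n$. The surjection $C\mapsto\operatorname{Tr}(Cg^{\otimes n})$ intertwines left multiplication by $G^{\otimes n}$ with $R_G$. By complete reducibility and polar decomposition, there is an isometric intertwiner $\iota$ from $\mathcal P$ into the matrices $C$ with the Hilbert–Schmidt norm. Hence
$$\langle q_1,R_Gq_2\rangle=\operatorname{Tr}\big(\iota(q_2)\iota(q_1)^*G^{\otimes n}\big)$$
for unitary $G$, and so for all $G$. This proves (3).

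Let $\kappa\in\mathcal P$ represent evaluation at $\mathbb 1$. For an orthonormal basis $(\phi_i)$ of $\mathcal P$, the function $\sum_i|\phi_i(g)|^2$ is constant on $U(s)$ by invariance. Thus $\|\kappa\|_2^2=\dim\mathcal P\le(n+1)^{s^2}$, which gives the first part of (4).

Since $q(G)=\langle\kappa,R_Gq\rangle$, inequality (3) gives $\|q\|_*\le\|\kappa\|_2\|q\|_2$. Apply this with $s=m$ and $q(G)=Q(GV_0)$, for some $V_0\in\mathcal V$. The second part of (4) follows because $Q(V)=q(VV_0^*)$. □

The next lemma removes the environment by averaging over its unitary group. This device appears in work on local tests and random purifications (Chen et al., 2024; Tang et al., 2025; and, for channels, Chen et al., 2025).

**Lemma 4.** *Let $Q$ have degree $n$ and $\|Q\|_*\le1$.*

(i) *There is a parallel test with $n$ uses whose acceptance probability on $\mathcal C$ is*
$$\bar p(AA^*)=\int_{U(d)}|Q(AW)|^2\,dW.$$

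(ii) *For every $\tau>0$, there is a parallel test $p$ with $n$ uses such that, on $\mathcal C$,*
$$p\le\bar p/\tau,\qquad p(AA^*)^{1/2}\ge|Q(A)|-\big(\tau(n+1)^{d^2}\big)^{1/2}.$$

**Proof.** Let $\mathfrak A$ be the algebra of operators on $(\mathbb C^d)^{\otimes n}$ that commute with permutations of the factors, with the Hilbert–Schmidt inner product. It is spanned by the operators $W^{\otimes n}$, $W\in U(d)$, and has dimension at most $(n+1)^{d^2}$.

We may assume $Q\neq0$. Write $Q(V)=\operatorname{Tr}(CV^{\otimes n})$ with $\|C\|_1\le1$. By averaging, we may take $C$ permutation invariant. Polar decomposition gives $C=BB'$, where $B\ge0$ is a permutation invariant operator on the inputs, $\|B\|_2=1$ and $\|B'\|_2\le1$.

Set $\omega=(B^T)^2$ and $S=\omega\otimes\mathbb 1\in\mathfrak A$. The entries of $V^{\otimes n}B$ are a rearrangement of those of $\psi_A=S^{1/2}A^{\otimes n}\in\mathfrak A$. Hence $Q(A)=\langle w,\psi_A\rangle$ for some $w\in\mathfrak A$ with $\|w\|_2\le1$. Also $\|\psi_A\|_2=1$ when $AA^*\in\mathcal C$.

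Define a positive operator on the Hilbert space $\mathfrak A$, of trace at most one, by
$$\Gamma=\int_{U(d)}|wW^{\otimes n}\rangle\langle wW^{\otimes n}|\,dW.$$
It commutes with right multiplication by each $W^{\otimes n}$, and so by all of $\mathfrak A$. For any $\varphi:[0,1]\to[0,1]$, the operator $\varphi(\Gamma)$ is therefore left multiplication by an element $E\in\mathfrak A$. Left multiplication is a faithful $*$-representation, so $0\le E\le\mathbb 1$. Thus $T=S^{1/2}ES^{1/2}$ and $S-T$ form a parallel test, which accepts $AA^*$ with probability $\langle\psi_A,\varphi(\Gamma)\psi_A\rangle$.

Taking $\varphi(t)=t$ gives (i). For (ii), take the projection $\Pi=1_{[\tau,\infty)}(\Gamma)\le\Gamma/\tau$. Then $|Q(A)|\le\|\Pi\psi_A\|_2+\|(1-\Pi)w\|_2$. Since $\Pi$ commutes with right multiplications,
$$\|(1-\Pi)w\|_2^2=\operatorname{Tr}\big((1-\Pi)\Gamma\big)\le\tau\dim\mathfrak A.\qquad\square$$

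The following lemma plays the role of the blowing-up lemma of Ahlswede et al. (1976). The output of a channel experiment need not be a product state, and we do not use concentration of measure. We combine a group convolution, as in covariant estimation (Chiribella et al., 2005), with Carleman's classical method of recovering an analytic function from its values on an arc.

**Lemma 5.** *Let $0<\delta<1$ and $\gamma=\delta^3/(24a)$, and let $n$ be sufficiently large in terms of $\delta,a,b$. Suppose that $Q$ has degree $n$, that $\|Q\|_\infty\le1$, and that $|Q(V_0)|\ge e^{-\gamma n}$ for some $V_0\in\mathcal V$. Then there is a polynomial $Q'$ of degree $N=n+\lceil\delta n\rceil$ such that*
$$\|Q'\|_*\le1,\qquad|Q'(V_0)|\ge1-e^{-\gamma n},$$
*and, for every $V\in\mathcal V$,*
$$|Q'(V)|\le e^{2\delta n}\max\{|Q(V')|:V'\in\mathcal V,\ \|V'-V\|\le\delta\}.$$

**Proof.** Put
$$\tilde Q(V)=Q(V)\big(a^{-1}\operatorname{Tr}V_0^*V\big)^{\lceil\delta n\rceil},$$
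so that $|\tilde Q|\le|Q|\le1$ on $\mathcal V$. For $a\times a$ matrices $G$, let $q(G)=\tilde Q(V_0G)$. Since $q(\mathbb 1)=Q(V_0)$, inequality (4) gives $\|q\|_2^{-2}\le e^{3\gamma n}$. By (3), the polynomial
$$L(V)=\|q\|_2^{-2}\int_{U(a)}\overline{q(g)}\,q(gV_0^*V)\,dg\tag{5}$$
satisfies $\|L\|_*\le1$ and $L(V_0)=1$. We approximate $L(V)$ using only values of $\tilde Q$ near $V$.

The integrand in (5) is unchanged when $g$ is multiplied by a scalar of modulus one. We may therefore replace Haar measure by its image $\lambda$ under the map, defined almost everywhere, that multiplies $g$ by the phase making $\operatorname{Tr}g$ positive. For such $g$ we have $\|g-\mathbb 1\|_2^2=2a-2\operatorname{Tr}g$. Consequently,
$$|q(g)|\le\Big(1-\frac{\delta^2}{2a}\Big)^{\delta n}\le e^{-6\gamma n}\quad\text{if }\|g-\mathbb 1\|>\delta.\tag{6}$$

Let $J=\{e^{i\theta}:|\theta|\le\delta\}$, and write $d\zeta$ for normalized arc length on the unit circle. Let $\Phi$ be the bounded outer function on the disc with $\Phi(0)>0$ and boundary modulus given by
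$$\log|\Phi|=\delta n\,(1_J-\delta/\pi).$$
The right side has mean zero, so $\Phi(0)=1$. Almost everywhere on the circle, $|\Phi|\le e^{\delta n}$ on $J$ and $|\Phi|=e^{-\delta^2n/\pi}\le e^{-6\gamma n}$ off $J$.

The matrix
$$H_{g,\zeta}=V_0gV_0^*+\zeta(\mathbb 1-V_0V_0^*)$$
is unitary when $|\zeta|=1$. The mean value property gives
$$q(gV_0^*V)=\tilde Q(H_{g,0}V)=\int\tilde Q(H_{g,\zeta}V)\,\Phi(\zeta)\,d\zeta.\tag{7}$$
The same formula without $\Phi$ shows that $|q(gV_0^*V)|\le1$ for $V\in\mathcal V$.

Now define a polynomial of degree $N$ by
$$L'(V)=\|q\|_2^{-2}\int_{\|g-\mathbb 1\|\le\delta}\int_J\overline{q(g)}\,\tilde Q(H_{g,\zeta}V)\,\Phi(\zeta)\,d\zeta\,\lambda(dg).$$
By (5)–(7), $\|L-L'\|_\infty\le2e^{-3\gamma n}$. By (4), both $\|L-L'\|_*$ and $|1-L'(V_0)|$ are at most $e^{-2\gamma n}$ for large $n$. Hence $Q'=L'/(1+e^{-2\gamma n})$ has the first two properties.

In the integral defining $L'$, we have $H_{g,\zeta}V\in\mathcal V$ and $\|H_{g,\zeta}V-V\|\le\delta$. The remaining factors are bounded in modulus by $e^{3\gamma n+\delta n}\le e^{2\delta n}$. This gives the third property. □

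**Lemma 6.** *Let $f$ be a potential with $f(Y)=0$ for some $Y\in\mathcal C$, and let $0<\varepsilon<1$. There are $\eta>0$, an open neighbourhood $O$ of $Y$ in $\mathcal C$, and parallel tests $p_n$ with $n$ uses such that, for all large $n$, $p_n\ge1-2n^{-2}$ on $O$ and*
$$f(X+\eta)-\varepsilon\le\frac1n\log p_n(X)\le f(X+\varepsilon)+\varepsilon,\qquad X\in\mathcal C.\tag{8}$$

**Proof.** Let $M=\max_{X\in\mathcal C}|f(X+\varepsilon)|$, which is finite. Choose $\delta>0$ so that $(M+7)\delta\le\varepsilon$, and so that $X_{V'}\le X_V+\varepsilon/3$ whenever $V,V'\in\mathcal V$ and $\|V-V'\|\le\delta$. Take $\gamma$ as in Lemma 5, put $\eta=\gamma/(b+1)<\varepsilon/3$, and choose $Q_1,\dots,Q_r$ of degree $k$ as in Lemma 2.

Let $l$ be the largest multiple of $k$ with $N=l+\lceil\delta l\rceil\le n$. Then $l\ge(1-\delta)n$ for large $n$. For $X\in\mathcal C$, write
$$\hat X=\frac{X+\eta}{1+b\eta}.$$
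This is the channel $X$ followed by depolarizing noise.

Choose $V_0\in\mathcal V$ with $X_{V_0}=\hat Y$. Since $f(\hat Y)\ge-b\eta$, by (2) some $Q_j^{l/k}$ satisfies the hypotheses of Lemma 5, with $l$ in place of $n$. Apply that lemma, and then Lemma 4(ii) with $\tau=e^{-3\gamma l}$. For large $n$ we obtain a parallel test $p^0$ with $N$ uses such that
$$1-p^0(\hat Y)\le4e^{-\gamma l}$$
and, for $X\in\mathcal C$,
$$p^0(X)\le\exp\big(l\,[3\gamma+4\delta+f(X+\varepsilon/3+\eta)]\big).$$
Since $\hat X\le X+\eta$, it follows that
$$p^0(\hat X)\le\exp\big(l\,[f(X+\varepsilon)+7\delta]\big)\le\exp\big(n\,[f(X+\varepsilon)+\varepsilon]\big).\tag{9}$$

Let $O$ be the set of $X\in\mathcal C$ for which $e^{\gamma/2}\hat Y-\hat X$ is positive definite. It is open and contains $Y$. A rejection probability has the form $\operatorname{Tr}(TX^{\otimes N})$ with $T\ge0$. Hence, on $O$,
$$1-p^0(\hat X)\le4e^{\gamma N/2-\gamma l}\le n^{-2}$$
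for large $n$.

For the lower bound, apply Lemma 4(i) to $(l+1)^{-m^2}Q_j^{l/k}$, as (4) permits, with $j$ chosen uniformly at random. By (2), the resulting test $p^1$ satisfies
$$r^{-1}(l+1)^{-2m^2}e^{l[f(X)-\eta]}\le p^1(X)\le e^{lf(X+\eta)},\qquad X\in\mathcal C.\tag{10}$$
In particular, (9) also holds for $p^1$.

Add idle uses and set
$$p_n(X)=(1-n^{-2})\,p^0(\hat X)+n^{-2}p^1(\hat X).$$
This is a parallel test with the required acceptance probability on $O$, and it satisfies the upper bound in (8). Since $l\le n$ and $f(\hat X)\le0$, (10) gives, uniformly on $\mathcal C$,
$$\frac1n\log p_n(X)\ge f(\hat X)-\eta-o(1)\ge f(X+\eta)-\gamma-o(1).$$
As $\gamma<\varepsilon$, this proves (8). □

**Proof of Theorem 2.** Let $f_Y$ be a potential for $I_Y$. For $t>0$, the quantity
$$f_Y(X+t)=\log(1+bt)-I_Y\Big(\frac{X+t}{1+bt}\Big)$$
is continuous in $Y$ by hypothesis, and equicontinuous in $X$ by Lemma 1. It is therefore uniformly continuous on $K\times\mathcal C$.

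Fix $\varepsilon\in(0,1)$ and apply Lemma 6 at each $Z\in K$, obtaining $\eta_Z$ and $O_Z$. Shrink $O_Z$ so that
$$|f_Y(X+t)-f_Z(X+t)|\le\varepsilon\qquad\text{for }Y\in O_Z\cap K,\ X\in\mathcal C,\ t\in\{\eta_Z,\varepsilon\}.$$
Cover $K$ by finitely many of these sets.

In the first round, apply each of $\lceil\sqrt n\rceil$ uses to half of a maximally entangled state. This produces copies of the state $X/a$. Measure each with a fixed informationally complete measurement whose elements are positive definite. By Hoeffding's inequality and the Lebesgue number lemma, the observed frequencies select a member of the cover containing the true $Y$, except with probability $O(e^{-c\sqrt n})$, uniformly in $Y\in K$. Every first-round outcome has likelihood between $e^{-O(\sqrt n)}$ and $1$, uniformly on $\mathcal C$. If $K$ is a single point, omit this round.

In the second round, spend the remaining uses on the test belonging to the selected set. Write $\ell_n(X)=n^{-1}\log p(x_n|X)$ for the whole experiment. The bounds in (8) are bounded functions of $X$. So, for $n$ large in terms of $\varepsilon$, and with probability at least $1-4n^{-2}$ under any $Y\in K$,
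$$f_Y(X)-3\varepsilon\le\ell_n(X)\le f_Y(X+\varepsilon)+3\varepsilon\qquad\text{for all }X\in\mathcal C.$$

Let $\varepsilon=\varepsilon_n$ decrease to zero slowly enough for this to remain true. Fix $Y\in K$ and write $I=I_Y$. By the Borel–Cantelli lemma and upper semicontinuity of $f_Y$, almost surely under $Y$,
$$\limsup_{n\to\infty}\ell_n(X_n)\le-I(X)\quad\text{whenever }X_n\to X\text{ in }\mathcal C,\tag{11}$$
$$\liminf_{n\to\infty}\ell_n(X)\ge-I(X)\quad\text{for all }X\in\mathcal C.\tag{12}$$
These statements do not involve the prior.

*LD upper bound:* Let $F$ be closed. By (11) and compactness,
$$\limsup_{n\to\infty}\frac1n\log\int_Fe^{n\ell_n}d\pi\le\limsup_{n\to\infty}\sup_{F\cap\operatorname{supp}\pi}\ell_n\le-\inf_{F\cap\operatorname{supp}\pi}I.\tag{13}$$

*LD lower bound:* Let $G$ be open, and let $X\in G\cap\operatorname{supp}\pi$ satisfy $I(X)<t<\infty$. If $I$ is continuous on $\operatorname{supp}\pi$, then $G\cap\{I<t\}$ has positive prior probability.

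If instead $\operatorname{supp}\pi=\mathcal C$, Lemma 1 shows that $G\cap\mathcal C^\circ\cap\{I<t\}$ is open and contains $(X+\varepsilon)/(1+b\varepsilon)$ for small $\varepsilon$. So this set has positive prior probability.

In either case, (12) and Fatou's lemma give $\int_Ge^{n(\ell_n+t)}d\pi\to\infty$. Therefore
$$\liminf_{n\to\infty}\frac1n\log\int_Ge^{n\ell_n}d\pi\ge-\inf_{G\cap\operatorname{supp}\pi}I.\tag{14}$$
For a prior of full support, we have used (12) only on $\mathcal C^\circ$.

The minimum of $I$ on $\operatorname{supp}\pi$ is zero. Taking $F=G=\mathcal C$ shows that $n^{-1}\log\int e^{n\ell_n}d\pi\to0$. The LDP now follows from (1), (13) and (14). □

**Proof of Theorem 1.** Theorem 2 with $K=\{Y\}$ shows that (a) implies (c), and (c) implies (b) trivially. By uniqueness of rate functions, the final assertion shows that (b) implies (a). We prove that assertion.

Let $m_n(x)=\int p(x|X)\,\pi(dX)$. Under $Y$, the event $p(x_n|Y)<n^{-2}m_n(x_n)$ has probability at most $n^{-2}$. Thus, almost surely, $p(x_n|Y)>0$ for all $n$ and
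$$p(x_n|Y)\ge n^{-2}m_n(x_n)\quad\text{for all large }n.\tag{15}$$
Fix such a sequence of outcomes, and define
$$f_n(X)=\frac1n\log\frac{\operatorname{Tr}(T_{x_n}X^{\otimes n})}{\max_{Z\in\mathcal C}p(x_n|Z)},\qquad X\ge0.$$
At $X=AA^*$ the numerator equals $\|T_{x_n}^{1/2}A^{\otimes n}\|_2^2$, a sum of squared moduli of polynomials. Its logarithm is psh, so $f_n$ is a potential with $\max_{\mathcal C}f_n=0$.

Given a subsequence, Lemma 1(ii) provides a further one with limit $f$. Along it, $\ell_n=f_n$ and $I=-f|_{\mathcal C}$ satisfy (11), and satisfy (12) on $\mathcal C^\circ$. Also $\min I=0$. The two bounds proved above show that $\pi^n$ satisfies the LDP with rate function $I$ along this subsequence, and that $n^{-1}\log\int e^{nf_n}d\pi\to0$.

By (15), $f_n(Y)\to0$ along the subsequence. Then (11) gives $f(Y)=0$, so $I\in\mathcal I(Y)$. □

**Example 1 (states).** Let $a=1$, and let $\rho$ have eigenvalues $p_1\ge\dots\ge p_b$, with $p_{b+1}=0$. Let $\Delta_k$ denote the $k$th leading principal minor in a corresponding eigenbasis, with $\Delta_0=1$. The function found by Keyl (2006) is
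$$I_\rho(\sigma)=\sum_kp_k\log p_k-\sum_{k:\,p_k>p_{k+1}}(p_k-p_{k+1})\log\Delta_k(\sigma).$$
Its negative is logarithmically homogeneous, because $\sum_kk(p_k-p_{k+1})=1$. It satisfies the psh condition by the Cauchy–Binet formula. For positive definite $\sigma$ we have $I_\rho(\sigma)=\sum_kp_k\log(p_k/s_k)$, where $s_k=\Delta_k(\sigma)/\Delta_{k-1}(\sigma)\le\sigma_{kk}$. Since $I_\rho$ is continuous as an extended-valued function, $I_\rho\ge0$ on all states, and $I_\rho\in\mathcal I(\rho)$.

For positive definite $\sigma$, the value $I_\rho(\sigma)$ is continuous in $\rho$. Indeed, each $\log\Delta_k(\sigma)$ is bounded, and is continuous in $\rho$ wherever its coefficient is non-zero. Theorem 2 therefore applies to every true state and every prior containing it in its support. For commuting states, $I_\rho(\sigma)$ is the classical relative entropy, so priors on diagonal states give the rate function of Ganesh and O'Connell (1999).

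In contrast, consider $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$. If $\rho=\mathbb 1/b$, it equals $I_\rho(\sigma)$. Otherwise, choose orthonormal eigenvectors $u,v$ of $\rho$ with eigenvalues $p>p'$, and put
$$X(z)=(\mathbb 1+zvu^*)(\mathbb 1+zvu^*)^*.$$
On the span of $u$ and $v$ this matrix has determinant one, and on the complement it is the identity. For $z\ne0$, strict concavity of the logarithm gives
$$\operatorname{Tr}\rho\log X(z)=(p-p')\langle u,(\log X(z))u\rangle<(p-p')\log\langle u,X(z)u\rangle=0.$$
The left side vanishes at $z=0$, so it violates the maximum principle and is not subharmonic. When $a=1$, a potential is determined by its values on states. Hence *$D(\rho\|\cdot)\in\mathcal I(\rho)$ if and only if $\rho=\mathbb 1/b$.*

**Example 2 (phases).** Let $a=b=2$, and let $X_\theta$ be the channel of conjugation by $\operatorname{diag}(1,e^{i\theta})$. Let $h(\theta)=\sum_kh_ke^{ik\theta}$ be non-negative, with $h(0)=0$ and $\sum_k|k||h_k|\le1$. The function
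$$\tilde h(re^{i\theta})=\sum_kh_k\min(r,1/r)^{|k|}e^{ik\theta}$$
is non-negative and continuous on the Riemann sphere. The function $2\log^+|z|-\tilde h(z)$ is harmonic in the plane off the unit circle. Its radial derivative jumps across the circle by $2+2\sum_k|k|h_ke^{ik\theta}\ge0$, so it is subharmonic.

It follows that $u(x,y)=2\log\max(|x|,|y|)-\tilde h(y/x)$ is psh on $\mathbb C^2$, and that
$$f(AA^*)=\max_{\|w\|=1}u\big((Aw)_{(1,1)},(Aw)_{(2,2)}\big)$$
is a potential. Here $f\le0$ on $\mathcal C$ because the diagonal entries of a channel's Choi matrix are at most one. Moreover, $e^f$ is continuous and $f(X_\theta)=-h(\theta)$.

By Theorem 2, $h$ is an attainable rate function at the true phase $0$, for any prior of full support on the phases. One may take $h(\theta)=c_\alpha|\sin(\theta/2)|^\alpha$ for $1<\alpha<2$ and small $c_\alpha>0$, since its Fourier coefficients are $O(|k|^{-1-\alpha})$. Thus a rate function can grow much faster than quadratically near the true channel.

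The same lemmas determine the exponent for composite testing of channels.

**Corollary 1.** *Let $K\subset\mathcal C$ and $F\subset\mathcal C^\circ$ be non-empty and compact, and let $0<\alpha<1$. Let $\beta_n$ be the infimum of $\max_Fp$ over all tests $p$ with $n$ uses such that $\min_Kp\ge1-\alpha$. Then*
$$\lim_{n\to\infty}-\frac1n\log\beta_n=\inf_{Y\in K}\ \sup_{I\in\mathcal I(Y)}\ \min_{X\in F}I(X).$$
*The limit is unchanged if only two-round tests are allowed, or only parallel tests when $K$ is a single point.*

**Proof.** Fix $Y\in K$. For any sequence of tests meeting the constraint, $f_n=n^{-1}\log p_n$ is a potential and $f_n(Y)\to0$. By Lemma 1(ii), every subsequence has a further one that converges uniformly on $F$ to $-I$, with $I\in\mathcal I(Y)$. This gives the upper bound.

Let $r$ be smaller than the right side. For each $Y\in K$, choose a potential with $f(Y)=0$ and $\max_Ff<-r$. Then choose $\varepsilon$ such that $f(X+\varepsilon)+\varepsilon\le-r$ on $F$, and apply Lemma 6. Cover $K$ by finitely many of the resulting neighbourhoods, and select a test by the first round in the proof of Theorem 2. The acceptance probability tends to one uniformly on $K$, and is at most $e^{-nr+o(n)}$ on $F$. □

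## 3. Application to the gambler's ruin problem

Consider a game in which each bet is settled by one use of the channel. It is described by an experiment $(G_z)_{z\in\Omega}$, where $\Omega$ is a finite subset of $\mathbb R\setminus\{0\}$. The gambler loses $z$ with probability $\nu_X(z)=\operatorname{Tr}G_zX$.

Let $R(u,\nu)$ be the probability that the accumulated loss ever exceeds the capital $u>0$, when the losses are independent with law $\nu$. Before playing, the gambler may examine $n$ uses of the channel by any experiment. Following Ganesh and O'Connell (1999), define the predictive probability of ruin by
$$P_n(u)=\int R(u,\nu_X)\,\pi^n(dX).$$

Put $c=\max_{z\in\Omega}|z|$ and
$$\delta(\nu)=\sup\Big\{t\ge0:\sum_z\nu(z)e^{tz}\le1\Big\}.$$
Wald's martingale gives the standard bounds $e^{-\delta(\nu)(u+c)}\le R(u,\nu)\le e^{-\delta(\nu)u}$. The function $\delta$ is continuous into $[0,\infty]$. Indeed, $0\notin\Omega$, so by strict convexity the conditions $\delta(\nu)\ge t$ and $\delta(\nu)>t$ are equivalent, for $t>0$, to $\sum_z\nu(z)e^{tz}\le1$ and $\sum_z\nu(z)e^{tz}<1$, respectively.

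If $\pi^n$ satisfies the LDP with rate function $I$, Varadhan's lemma (Dembo and Zeitouni, 1993, Section 4.3) gives, for $q>0$,
$$\lim_{n\to\infty}\frac1n\log P_n(qn)=-\min_{X\in\mathcal C}\{I(X)+q\,\delta(\nu_X)\}.\tag{16}$$
Infinite values of $\delta$ are handled by truncation in the upper bound and play no part in the lower bound. Theorem 1 now lets us optimize over all experiments.

**Corollary 2.** *Suppose $\operatorname{supp}\pi=\mathcal C$, and fix $Y\in\mathcal C$ and $q>0$. Put*
$$E(q)=\sup_{I\in\mathcal I(Y)}\ \min_{X\in\mathcal C}\{I(X)+q\,\delta(\nu_X)\}.$$
*For every sequence of experiments, $\liminf n^{-1}\log P_n(qn)\ge-E(q)$ almost surely under $Y$. For some sequence of parallel experiments, the limit almost surely exists and equals $-E(q)$.*

*If $a=1$ and the $G_z$ are non-zero orthogonal projections, then, with $\mu=\nu_Y$,*
$$E(q)=\min_\nu\{H(\mu|\nu)+q\,\delta(\nu)\},\tag{17}$$
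*where the minimum is over all laws on $\Omega$.*

**Proof.** The first claim follows by applying (16) along the subsequences supplied by Theorem 1.

For the second, it suffices to show that the supremum is attained. Apply Lemma 1(ii) to a maximizing sequence. Its limit $I\in\mathcal I(Y)$ satisfies $I(X)+q\delta(\nu_X)\ge E(q)$ on $\mathcal C^\circ$. The inequality extends to $\mathcal C$ by letting $\varepsilon\downarrow0$ in $(X+\varepsilon)/(1+b\varepsilon)$.

For (17), the function $X\mapsto H(\mu|\nu_X)$ belongs to $\mathcal I(Y)$, with potential $\sum_z\mu(z)\log(\operatorname{Tr}G_zX/\mu(z))$. This gives one inequality. For the other, let $f$ be any potential with $f(Y)=0$. With $z$ ranging over $\operatorname{supp}\mu$, define
$$A(t,\theta)=\sum_ze^{(t_z+i\theta_z)/2}G_zY^{1/2},\qquad\varphi(t)=\max_\theta f\big(A(t,\theta)A(t,\theta)^*\big).$$
As a function of $t+i\theta$, $\varphi$ is psh and independent of $\theta$, so it is convex in $t$. Also
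$$\varphi(t)\le\log\sum_z\mu(z)e^{t_z},$$
with equality at $t=0$. Convexity therefore gives
$$\varphi(t)\ge\limsup_{s\downarrow0}\frac{-\varphi(-st)}{s}\ge\sum_z\mu(z)t_z.$$

Given $\nu$ with $H(\mu|\nu)<\infty$, take $t_z=\log(\nu(z)/\mu(z))$ and a maximizing $\theta$. Then
$$X=A(t,\theta)A(t,\theta)^*+\sum_{z\notin\operatorname{supp}\mu}\frac{\nu(z)}{\operatorname{Tr}G_z}\,G_z$$
is a state with $\nu_X=\nu$. By monotonicity, $-f(X)\le H(\mu|\nu)$. This proves (17). □

The right side of (17) is the classical exponent, which is attained by simply watching $n$ rounds of the game. For a source of states, a projective game and a prior of full support, no joint measurement improves on it.

For channels the gain can be large. In Example 2, take a uniform prior on the phase and true phase $0$. Use the input $(e_1+e_2)/\sqrt2$, and measure the output so that the gambler loses one unit with probability $(1+\sin(\theta-\theta_0))/2$ and otherwise wins one. Here $\theta_0>0$ is small, and the game is fair at $\theta=\theta_0$.

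Watching the game gives an exponent of at most $H(\nu_{X_0}|\nu_{X_{\theta_0}})\le\theta_0^2$. On the other hand, $\delta(\nu_{X_\theta})\ge2\sin(\theta_0/2)$ for $|\theta|\le\theta_0/2$. By (16), the experiments of Example 2 give an exponent of at least
$$\min\{c_\alpha\sin^\alpha(\theta_0/4),\ 2q\sin(\theta_0/2)\}.$$
For fixed $q$ and any $\alpha\in(1,2)$, this is of order $\theta_0^\alpha$. It exceeds the exponent from watching the game by an unbounded factor as $\theta_0\to0$.
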